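\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathfrak X}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Nearly Tight Size Bounds for Certified Wasserstein Robust\\ Portfolio Optimization with Polyhedral Support and Small Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large a convex program must be to approximate a Wasserstein robust expected utility within $\eta$ at every long-only portfolio. The ambiguity set is an order-one ball of radius $\varepsilon$ under the one-norm. It is built from $N$ samples in a polytope with $n$ assets, $r$ inequalities, and returns in $[-1/2,1/2]$. The utility $U$ is smooth, with $U'>0>U''$. The supporting-hyperplane linear program of Hsieh and Gan has size $O((n+r)N\eta^{-1/2})$. For $\eta\le\varepsilon$, we give a conservative convex formulation of size $O(\Sigma)$, where $\Sigma=(n+r)N\sqrt{\varepsilon/\eta}$. Our main result is that, for $\varepsilon\le1/N$ and every fixed $\delta\in(0,1/2)$, size $\Sigma^{1-\delta}$ is necessary in the worst case, provided that $\Sigma$ is large and both $n+r$ and $\varepsilon/\eta$ are at least $\Sigma^\delta$. The lower bound uses no complexity assumption. It covers every combination of linear constraints, semidefinite constraints, and arbitrary convex constraints of bounded dimension. In particular, general polyhedral supports admit no exact polynomial-size formulation of this kind, and the accuracy exponent $1/2$ cannot be lowered, even for logarithmic utility and a single sample.
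\end{abstract}

\section{Introduction}

Wasserstein distributionally robust optimization (DRO) is usually solved by rewriting the worst-case expectation as a finite convex program. For a piecewise-affine utility and a polyhedral return support, duality gives an exact program of polynomial size~\cite{mek}. The classical utilities of portfolio theory are not piecewise affine. For them, the inner problem minimizes a curved concave function over the support, and the same duality argument does not remove it.

Hsieh and Gan~\cite{hg} handle this difficulty by replacing the utility with a minimum of tangents. With $n$ assets, $r$ support inequalities, and $N$ samples, they obtain a linear program of size
\begin{equation}\label{eq:hg}
O\big((n+r)N\eta^{-1/2}\big)
\end{equation}
whose objective is within $\eta$ of the robust objective at every portfolio. Their exact formulation, which is available for box supports, has exponential size.

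It is not clear whether the cost~\eqref{eq:hg} belongs to the problem or to the method. A polygon needs about $\eta^{-1/2}$ sides to approximate a disk, yet auxiliary variables reduce the number of inequalities to $O(\log(1/\eta))$~\cite{btn}. A modeler may also use semidefinite constraints, or keep the true utility through exponential cones. Any of these devices might yield a much smaller program, or an exact one. Our objective is to determine how much they can save.

\subsection{Related Work and Computational Gap}

The tangent construction in~\cite{hg} builds on~\cite{hsieh}. Belbasi, Selvi, and Wiesemann~\cite{bsw} meet the same obstacle in Wasserstein classification and regression, and note that tractable reformulations over bounded continuous features are available only for piecewise-affine losses. Minimization over a polytope with a single direction of concavity is NP-hard~\cite{pv,matsui}. Such hardness results give no unconditional bound on formulation size, and they do not identify an accuracy exponent.

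Unconditional size bounds come from factorizations of slack matrices~\cite{yan,gpt}. Kwan, Sauermann, and Zhao~\cite{ksz} construct low-dimensional polytopes whose linear formulations need nearly one inequality per vertex. Fawzi and Parrilo~\cite{fp} treat semidefinite blocks of fixed order. Lee, Raghavendra, and Steurer~\cite{lrs} treat unrestricted semidefinite programs, and Kothari and Lin~\cite{kl} recently strengthened their method to nearly exponential bounds for constraint satisfaction.

Two further steps are needed to match an upper bound such as~\eqref{eq:hg}. The bounds of~\cite{lrs,kl} lose a constant factor in the exponent, and this loss must be removed. In addition, a hard polytope must be recovered from a prescribed scalar utility and a small support, at an accuracy close to the inverse square of the number of vertices that the utility selects.

\subsection{Computational Contributions}

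We work with long-only portfolios, the $\ell_1$ ground norm, returns in $[-1/2,1/2]$, and a fixed smooth utility with $U'>0>U''$. This paper makes three contributions.

First, we partition the transport distance instead of the portfolio return. With $O(M)$ pieces per sample, the resulting formulation is conservative and has error $O(\varepsilon/M^2)$. For $\eta\le\varepsilon$, its size is $O((n+r)N\sqrt{\varepsilon/\eta})$.

Second, we prove that this size is nearly optimal for $\varepsilon\le1/N$, jointly in the support size, the sample size, the radius, and the accuracy. The bound holds up to an arbitrarily small power, as long as $n+r$ and $\varepsilon/\eta$ are each at least a fixed small power of the total. It charges a dense $d\times d$ matrix inequality only $d$, and it allows arbitrary convex constraints of bounded dimension.

Third, we deduce that no formulation in this class is exact and of polynomial size on general polyhedral supports. For every fixed radius in $(0,1]$, the exponent $1/2$ in~\eqref{eq:hg} cannot be lowered even at the price of an arbitrary polynomial in $n+r$.

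\paragraph{Notation}
We write $[L]:=\{1,\dots,L\}$ and $\Delta_n:=\{w\in\R^n_+:\sum_iw_i=1\}$. For a prime $K$, the field $\Z_K$ is identified with $\{0,\dots,K-1\}$. The Frobenius norm is $\|\cdot\|_F$, and logarithms without a subscript are natural.

\section{Preliminaries}

This section specifies the DRO problem and the formulations to which our bounds apply.

\subsection{Support and Ambiguity Set}

An \emph{instance} consists of a support
\[
\X:=\{x\in\R^n:Hx\le h\}\subseteq[-\tfrac12,\tfrac12]^n,\qquad H\in\R^{r\times n},
\]
samples $\widehat x_1,\dots,\widehat x_N\in\X$, and a radius $\varepsilon>0$. Let $\widehat{\mathbb F}$ be the empirical distribution. The ambiguity set $\mathcal B_\varepsilon(\widehat{\mathbb F})$ contains the distributions on $\X$ that can be coupled with $\widehat{\mathbb F}$ at expected $\ell_1$ distance at most $\varepsilon$.

\subsection{Distributionally Robust Optimization Problem}

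Throughout, $U$ is a fixed $C^\infty$ function on $[-\frac12,\frac12]$ with $U'>0$ and $U''<0$. Examples are the logarithmic utility $\log(1+y)$ and the risk-averse power and exponential utilities.

\begin{problem}[Robust Expected-Utility Maximization]
Given a nonempty polytope $\mathcal W\subseteq\Delta_n$, maximize over $w\in\mathcal W$ the function
\[
\Phi(w):=\inf_{\mathbb F\in\mathcal B_\varepsilon(\widehat{\mathbb F})}\E^{\mathbb F}\big[U(\langle w,X\rangle)\big].
\]
\end{problem}

Since the integrand is continuous and $\X$ is compact, Wasserstein duality~\cite{mek,gk} gives
\begin{equation}\label{eq:dual}
\Phi(w)=\sup_{\lambda\ge0}\Big\{-\lambda\varepsilon+\frac1N\sum_{j=1}^N\min_{x\in\X}\big[U(\langle w,x\rangle)+\lambda\|x-\widehat x_j\|_1\big]\Big\}.
\end{equation}

\subsection{Certified Formulations}

Fix an integer $d_0\ge3$.

\begin{definition}[Formulation and Size]
A \emph{formulation} is a set $Q$ of points $(w,v,u)$, with $v\in\R$ and any finite number of auxiliary variables $u$. It is described by linear equations and finitely many constraints of two types:
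\begin{itemize}
\item[$(i)$] linear matrix inequalities;
\item[$(ii)$] inclusions $\mathcal A(w,v,u)\in C$, where $\mathcal A$ is affine and $C\subseteq\R^{d_0}$ is any convex set.
\end{itemize}
Its \emph{size} is the sum of the orders of the matrix inequalities plus the number of inclusions. Equations are free.
\end{definition}

A linear inequality has size one. So does an exponential cone, a three-dimensional power cone, or a constraint using the exact hypograph of $U$. A second-order cone has size at most its dimension. The coefficients and the sets $C$ may depend on the instance in any way.

\begin{definition}[Certificate]
A formulation is \emph{$\eta$-certified} if $\widehat\Phi(w):=\sup\{v:(w,v,u)\in Q\}$ satisfies $|\widehat\Phi(w)-\Phi(w)|\le\eta$ for all $w\in\Delta_n$. It is \emph{exact} if this holds with $\eta=0$.
\end{definition}

\begin{remark}[Meaning of the Certificate]
Equivalently, the optimal value is correct within $\eta$ whichever portfolio constraints $w\in\mathcal W$ are appended. The linear program of~\cite{hg} has this property. Some uniformity of this kind is indispensable, since a program written for one fixed $\mathcal W$ could simply store the answer.
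\end{remark}

\section{Main Results}

This section first presents the smaller formulation. It then states the lower bound and its consequences, followed by the results from which the lower bound is derived.

\subsection{Finite Convex Approximation via Transport Shells}

Let $\alpha_-$, $\alpha_+$, and $\kappa$ denote $\min U'$, $\max U'$, and $\max|U''|$ on $[-\frac12,\frac12]$. Extend $U$ to $\R$ by its tangents at the two endpoints. For an integer $M\ge1$, define the shell radii
\[
t_m:=\Big(\frac mM\Big)^2\quad(0\le m\le M),\qquad t_m:=\Big(\frac M{2M-m}\Big)^2\quad(M<m\le2M-1).
\]
On each shell $t_{m-1}\le\|x-\widehat x_j\|_1\le t_m$, we bound the portfolio return from below by an affine function of the distance. Its coefficients are decision variables. This leads to
\begin{align}
\widehat\Phi_M(w):=\sup\quad&-\lambda\varepsilon+\frac1N\sum_{j=1}^Na_j\notag\\
\text{s.t.}\quad&\langle w,\widehat x_j\rangle+\langle\nu_{jm},H\widehat x_j-h\rangle\ge b_{jm},\qquad\|w+H^\top\nu_{jm}\|_\infty\le\theta_{jm},\label{eq:shell1}\\
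&U(b_{jm}-\theta_{jm}t)+\lambda t\ge a_j,\qquad t\in\{t_{m-1},t_m\},\label{eq:shell2}\\
&U(-\tfrac12)+\lambda M^2\ge a_j.\label{eq:shell3}
\end{align}
Here $j\in[N]$ and $m\in[2M-1]$, and the variables are $\lambda\ge0$, $\nu_{jm}\in\R^r_+$, and $a_j,b_{jm},\theta_{jm}\in\R$. The constraints are jointly convex in these variables and $w$.

\begin{theorem}[Certified Shell Formulation]\label{thm:upper}
Let $C_U:=\max\{\alpha_+,\,9\kappa\alpha_+^2/(2\alpha_-^2)\}$. For every instance and every $w\in\Delta_n$,
\[
\Phi(w)-\frac{C_U\,\varepsilon}{M^2}\le\widehat\Phi_M(w)\le\Phi(w).
\]
Hence, for $0<\eta\le\varepsilon$, every instance has an $\eta$-certified formulation of size $O\big((n+r)N\sqrt{\varepsilon/\eta}\big)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{remark}[Relation to Existing Reformulations]
Constraint~\eqref{eq:shell1} is the support dualization used in~\cite{mek,hg}. Decision rules that are affine in a lifted distance variable appear in~\cite{csx}. The graded shells make the error proportional to $\varepsilon$ and independent of the dimension. For logarithmic utility, the formulation is an exponential-cone program. Because it is conservative, its value bounds the true expected utility from below whenever the ambiguity set contains the true distribution.
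\end{remark}

\subsection{A Nearly Matching Lower Bound}

\begin{theorem}[Size of Certified Formulations]\label{thm:lower}
For every $\delta\in(0,\frac12)$ there is $\Sigma_0=\Sigma_0(U,d_0,\delta)$ with the following property. Let $\bar n$ and $N$ be positive integers, let $0<\eta\le\varepsilon\le1$, and put
\[
\Sigma:=\bar n\,\min\{N,1/\varepsilon\}\,\sqrt{\varepsilon/\eta}.
\]
Suppose that $\Sigma\ge\Sigma_0$ and $\min\{\bar n,\varepsilon/\eta\}\ge\Sigma^\delta$. Then there is an instance with $n+r\le\bar n$, with $N$ samples, and with radius $\varepsilon$, for which every $\eta$-certified formulation has size at least $\Sigma^{1-\delta}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{corollary}[Optimal Size for Small Radii]\label{cor:tight}
Assume the hypotheses of Theorem~\ref{thm:lower} and $\varepsilon\le1/N$. In the worst case over instances with $n+r\le\bar n$, with $N$ samples, and with radius $\varepsilon$, the least size of an $\eta$-certified formulation lies between
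\[
\big(\bar nN\sqrt{\varepsilon/\eta}\big)^{1-\delta}\qquad\text{and}\qquad O\big(\bar nN\sqrt{\varepsilon/\eta}\big).
\]
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\begin{corollary}[Accuracy Exponent and Exactness]\label{cor:exact}
Fix $\varepsilon\in(0,1]$, $A\ge1$, and $\beta\in[0,\frac12)$. For every sufficiently small $\eta>0$, some instance with $N=1$ and radius $\varepsilon$ has no $\eta$-certified formulation of size at most $A(n+r)^A\eta^{-\beta}$. In particular, no polynomial in $n$, $r$, and $N$ bounds the size of exact formulations. No polynomial in $n$, $r$, $N$, and $\log(1/\eta)$ bounds the size of $\eta$-certified ones.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{remark}[Scope of the Lower Bound]
A growth condition on $\bar n$ is necessary. For fixed $n$ and $r$, one can split $\X$ into orthants around each sample and list their vertices, which gives an exact formulation of size $O(N)$. When $N\varepsilon>1$, our upper and lower bounds differ by the additional factor $N\varepsilon$. The theorem concerns the worst polyhedral support and says nothing about boxes. It bounds the size of formulations, not the running time of iterative algorithms.
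\end{remark}

\begin{remark}[Logistic Regression]
The function $U(y)=-\log(1+e^{-y})$ satisfies our assumptions. With this choice, $-\Phi$ is the Wasserstein logistic-regression objective when all labels are positive and cannot be altered. Corollary~\ref{cor:exact} therefore applies to that problem on any parameter set containing $\Delta_n$. For general polyhedral feature supports and this class of formulations, the limitation noted in~\cite{bsw} cannot be removed for the logistic loss.
\end{remark}

\subsection{Hard Instances from Reed--Solomon Codes}\label{sec:ingredients}

The lower bound has two parts. We first make $\Phi$ reproduce an optimization problem over the words of a code. We then show that representing this problem costs nearly one unit of size per word.

Fix integers $J\ge1$ and $k\ge3$ with $k(k-2)\ge2J+1$, and put $L:=2J+1$. Let $K>L$ be prime. From now on, asymptotic notation refers to $K\to\infty$, with constants depending only on $U$, $d_0$, $J$, and $k$. A \emph{message} $s\in\Z_K^J$ has the Reed--Solomon symbols
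\[
c_a(s):=\sum_{i=1}^Ja^{i-1}s_i\in\Z_K,\qquad a\in[L].
\]
The \emph{test functions} are the $D:=2L^2K^2$ functions, listed with repetitions,
\[
g(s)=\pm\mathbf 1\{c_a(s)=q,\ c_{a'}(s)=q'\},\qquad a,a'\in[L],\quad q,q'\in\Z_K.
\]
For weights $w$ indexed by this list, put $g_w:=\sum_gw_g\,g$.

\begin{proposition}[Embedding a Code in the Robust Objective]\label{prop:embed}
Let $J=J_1+J_2+J_3$ with nonnegative integers $J_1,J_2,J_3$. Let $K$ be sufficiently large, and suppose that $K^{J_2}\le\min\{N,1/\varepsilon\}$. Then there is an instance with $N$ samples, radius $\varepsilon$, and $n+r\le K^{J_3+k+1}$ that has one asset for each test function. Every $w\in\Delta_n$ supported on these assets satisfies
\[
\Phi(w)=\Phi_0-\Gamma\Big(\max_{s\in\Z_K^J}g_w(s)+O(K^{-k})\Big),
\]
where $\Phi_0$ and $\Gamma=\Theta(\varepsilon K^{-2J_1-2k-3})$ do not depend on $w$.
\end{proposition}
\begin{proof}
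See Appendix~\ref{app:embed}.
\end{proof}

The three groups of digits account for the three factors of $\Sigma$. The curvature of $U$ forces the adversary to commit to the first $J_1$ digits. The sample that it moves determines the next $J_2$ digits. The support lists the values of the last $J_3$ digits explicitly.

For the second part, call the elements of $[L]\times\Z_K$ \emph{cells}. A \emph{table} $T$ assigns a sign $\pm1$ to every cell. A message $s$ occupies the $L$ cells $(a,c_a(s))$, and $T_s\in\{\pm1\}^L$ denotes their signs. Define
\[
f(z):=(z_1+\dots+z_L)^2-1,\qquad z\in\{\pm1\}^L,
\]
which is nonnegative because $L$ is odd.

We use two kinds of matrices $E(s,T)$. A \emph{semidefinite term of size $d$} has the form $\tr(A_sB_T)$, with $A_s$ and $B_T$ positive semidefinite of order $d$. A \emph{low-rank term} is entrywise nonnegative and has rank at most $d_0+1$. Its size is one.

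\begin{proposition}[Factorization Bound]\label{prop:factor}
There is $\omega_0>0$, depending only on $J$, such that the following holds for all sufficiently large $K$ and all $\omega\in[0,\omega_0]$. If the matrix $f(T_s)+\omega$ is a sum of semidefinite and low-rank terms, then their total size is at least $K^J/\log^{5L}K$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:factor}.
\end{proof}

The two parts are connected by a version of the factorization theorem of~\cite{yan,gpt}.

\begin{lemma}[Slack Decomposition]\label{lem:slack}
Let $Q$ be a formulation of size $S$. Let $\varphi_s$ be affine functions that are nonnegative on $Q$, and let $p_T\in Q$. Then the matrix $\varphi_s(p_T)$ is a sum of semidefinite and low-rank terms of total size at most $S+1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{remark}[Origin of the Techniques]
Using one concave square of geometrically weighted digits to force integrality is an idea from~\cite{pv,matsui}. Proposition~\ref{prop:embed} combines it with Sherali--Adams marginals~\cite{sa} over a large alphabet. In Proposition~\ref{prop:factor}, the function $f$, the separating functional, and the Fourier splitting come from~\cite{lrs}. For this $f$, their Theorem~1.8 gives roughly the fourth root of the number of rows. We restrict the rows to a polynomial design in the sense of~\cite{nw}, normalize the factors by their traces, and use a trace-moment argument. The result is nearly the full number of rows.
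\end{remark}

\section{Conclusion}

This paper bounded the size of certified formulations for long-only Wasserstein robust expected-utility maximization over polyhedral supports. Partitioning the transport distance gives size $O((n+r)N\sqrt{\varepsilon/\eta})$ for $\eta\le\varepsilon$. For $\varepsilon\le1/N$, under the growth conditions of Theorem~\ref{thm:lower}, semidefinite constraints and convex constraints of bounded dimension cannot improve this by any fixed power. Within this class, approximation is unavoidable at polynomial size, and the accuracy exponent of the supporting-hyperplane method is optimal.

The dependence on $N$ when $N\varepsilon>1$ remains open, as do lower bounds for other ground norms. We have not tested the shell formulation numerically.

\appendix

\section{Technical Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By linear programming duality, a vector $\nu_{jm}\ge0$ satisfying~\eqref{eq:shell1} exists if and only if $\theta_{jm}\ge0$ and
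\begin{equation}\label{eq:minorant}
\langle w,x\rangle\ge b_{jm}-\theta_{jm}\|x-\widehat x_j\|_1\qquad\text{for all }x\in\X.
\end{equation}

Consider a feasible solution and a point $x\in\X$, and put $t:=\|x-\widehat x_j\|_1$. If $t\in[t_{m-1},t_m]$, then
\[
U(\langle w,x\rangle)+\lambda t\ge U(b_{jm}-\theta_{jm}t)+\lambda t\ge a_j,
\]
because the middle expression is concave in $t$ and~\eqref{eq:shell2} holds at both endpoints. If $t\ge t_{2M-1}=M^2$, the same conclusion follows from~\eqref{eq:shell3}. Thus~\eqref{eq:dual} gives $\widehat\Phi_M(w)\le\Phi(w)$.

For the other inequality, note that $x\mapsto U(\langle w,x\rangle)$ is $\alpha_+$-Lipschitz in $\ell_1$. The supremum in~\eqref{eq:dual} is therefore attained at some $\lambda\le\alpha_+$. Let $a_j$ be the corresponding minima. Then
\begin{equation}\label{eq:abound}
a_j\le U(\tfrac12)\le U(-\tfrac12)+\alpha_+.
\end{equation}
It suffices to extend $(\lambda+C_U/M^2,a_1,\dots,a_N)$ to a feasible solution. Constraint~\eqref{eq:shell3} follows from~\eqref{eq:abound} and $C_U\ge\alpha_+$.

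Fix $j$ and $m$. If $\lambda t_{m-1}\ge\alpha_+$, take $b_{jm}=-\frac12$ and $\theta_{jm}=0$. Then~\eqref{eq:minorant} is immediate, and~\eqref{eq:shell2} follows from~\eqref{eq:abound}.

Otherwise $\lambda\le\alpha_+/\max\{1,t_{m-1}\}$. The extended utility is a bijection of $\R$, so we may set
\[
y_0:=U^{-1}(a_j-\lambda t_{m-1}),\qquad\theta_{jm}:=\lambda/U'(y_0),\qquad b_{jm}:=y_0+\theta_{jm}t_{m-1}.
\]
For $x\in\X$ at distance $t$ from $\widehat x_j$, concavity gives
\[
U(y_0)+U'(y_0)(\langle w,x\rangle-y_0)\ge U(\langle w,x\rangle)\ge a_j-\lambda t=U(y_0)-\lambda(t-t_{m-1}),
\]
which is~\eqref{eq:minorant}. Constraint~\eqref{eq:shell2} holds at $t_{m-1}$ by the choice of $y_0$. Since $U'$ is $\kappa$-Lipschitz,
\[
U(b_{jm}-\theta_{jm}t_m)+\lambda t_m\ge a_j-\frac{\kappa\alpha_+^2}{2\alpha_-^2}\Big(\frac{t_m-t_{m-1}}{\max\{1,t_{m-1}\}}\Big)^2.
\]
For $m\le M$, the squared ratio is $(2m-1)^2/M^4\le4t_m/M^2$. For $m>M$, put $i:=2M-m$. The squared ratio is then $(2i+1)^2/i^4\le9/i^2=9t_m/M^2$. In both cases the deficit is at most $C_Ut_m/M^2$, which the increase in $\lambda$ covers.

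The formulation has size $O((n+r)NM)$. Taking $M=\lceil\sqrt{C_U\varepsilon/\eta}\,\rceil$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
Write $Q=\{p\in V:\mathcal A_i(p)\in C_i\text{ for all }i\}$, where $V$ is the affine space defined by the equations. Choose $p_0$ in the relative interior of $Q$. For a matrix inequality, the range of $\mathcal A_i(p)$ lies in the range of $\mathcal A_i(p_0)$ for every $p\in Q$. Replace $C_i$ by the cone of positive semidefinite matrices with this range restriction. For an inclusion, replace $C_i$ by $\mathcal A_i(Q)$. These replacements leave $Q$ unchanged and put each $\mathcal A_i(p_0)$ in the relative interior of $C_i$.

Fix $s$, and consider the convex function
\[
(\zeta_i)_i\mapsto\inf\{\varphi_s(p):p\in V,\ \mathcal A_i(p)-\zeta_i\in C_i\text{ for all }i\}.
\]
It is finite at zero, and zero lies in the relative interior of its domain. It therefore has a subgradient $(y_i)_i$ at zero~\cite[Theorems~7.2 and~23.4]{rock}. This means that
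\[
\inf_Q\varphi_s=\inf_{p\in V}\Big[\varphi_s(p)-\sum_i\langle y_i,\mathcal A_i(p)\rangle\Big]+\sum_i\inf_{c\in C_i}\langle y_i,c\rangle.
\]
All these infima are finite. The bracket is affine and bounded below on $V$, so it is constant there. Hence
\[
\varphi_s(p_T)=\inf_Q\varphi_s+\sum_i\Big[\langle y_i,\mathcal A_i(p_T)\rangle-\inf_{c\in C_i}\langle y_i,c\rangle\Big],
\]
where the $y_i$ depend only on $s$. The first summand is nonnegative and has rank at most one. For an inclusion, the $i$th summand is nonnegative and has rank at most $d_0+1$. For a matrix inequality, the infimum over the cone is zero. The compression of $y_i$ to the range of $\mathcal A_i(p_0)$ is then positive semidefinite, so the summand is a semidefinite term of at most the original order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose an integer $J^*$ so large that $k:=\lceil\sqrt{2J^*+1}\,\rceil+2$ satisfies $3k+12\le\delta J^*/2$. By Bertrand's postulate, there is a prime $K\in[\Sigma^{1/J^*},2\Sigma^{1/J^*}]$. For large $\Sigma$, we have $J^*/2\le\log_K\Sigma\le J^*$, and thus
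\begin{equation}\label{eq:room}
K^{3k+12}\le\Sigma^\delta\le\min\{\bar n,\varepsilon/\eta\}.
\end{equation}
Define
\[
J_1:=\Big\lfloor\frac{\log_K(\varepsilon/\eta)-3k-4}2\Big\rfloor,\quad
J_2:=\big\lfloor\log_K\min\{N,1/\varepsilon\}\big\rfloor,\quad
J_3:=\lfloor\log_K\bar n\rfloor-k-1.
\]
By~\eqref{eq:room} and $\varepsilon\le1$, we have $J_1\ge4$ and $J_2,J_3\ge0$. Their sum $J$ satisfies
\begin{equation}\label{eq:J}
\log_K\Sigma-3k-6\le J\le J^*.
\end{equation}
In particular, $k(k-2)\ge2J+1$. Only finitely many triples $(J_1,J_2,J_3)$ occur, so all constants below depend only on $U$, $d_0$, and $\delta$.

Take the instance of Proposition~\ref{prop:embed}. It has $n+r\le\bar n$. For large $K$,
\[
\eta\le\varepsilon K^{-2J_1-3k-4}\le\Gamma K^{-k}.
\]
Consider an $\eta$-certified formulation of size $S$. Restrict it to portfolios in $\Delta_n$ that are supported on the test assets. This requires equations and $D$ inequalities, and gives a formulation $Q$ of size at most $S+D$. For a sufficiently large constant $C$, each affine function
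\[
\varphi_s(w,v,u):=\frac{\Phi_0-v}\Gamma-g_w(s)+CK^{-k}
\]
is nonnegative on $Q$.

For every table $T$,
\[
f(T_s)=\sum_{(a,a')\ne(1,1)}\ \sum_{q,q'\in\Z_K}T(a,q)\,T(a',q')\,\mathbf 1\{c_a(s)=q,\ c_{a'}(s)=q'\}.
\]
This is a sum of $Z:=(L^2-1)K^2$ test functions. Giving equal weight to their negatives yields a portfolio $w_T$ with $g_{w_T}(s)=-f(T_s)/Z\le0$ for all $s$. Hence $\Phi(w_T)\ge\Phi_0-O(\Gamma K^{-k})$. After enlarging $C$, we can choose $p_T=(w_T,v_T,u_T)\in Q$ with $v_T\ge\Phi_0-C\Gamma K^{-k}$. Then
\[
f(T_s)+2CZK^{-k}=Z\varphi_s(p_T)+Z\Big(\frac{v_T-\Phi_0}\Gamma+CK^{-k}\Big).
\]
The last summand is nonnegative and independent of $s$. By Lemma~\ref{lem:slack}, the left side is a sum of terms of total size at most $S+D+2$.

Since $k\ge3$, we have $2CZK^{-k}\to0$. Proposition~\ref{prop:factor} now gives $S+D+2\ge K^J/\log^{5L}K$. As $D=O(K^2)$ and $J\ge4$, it follows from~\eqref{eq:J} and~\eqref{eq:room} that
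\[
S\ge K^{J-1}\ge\Sigma K^{-3k-7}\ge\Sigma^{1-\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Choose $c>0$ with $Ac+\beta<\frac12$, and set $\bar n:=\lceil\eta^{-c}\rceil$ and $N:=1$. As $\eta\to0$, the quantity $\Sigma$ is of order $\eta^{-c-1/2}$. Choose $\delta\in(0,\frac12)$ with $\delta(c+\frac12)<c$. For small $\eta$, Theorem~\ref{thm:lower} applies and gives size at least
\[
\Sigma^{1-\delta}\ge\eta^{-1/2}>A\bar n^A\eta^{-\beta}.
\]
The remaining statements follow because an exact formulation is $\eta$-certified for every $\eta$, and every power of $\log(1/\eta)$ is eventually smaller than $\eta^{-1/4}$.
\end{proof}

\section{Construction of the Hard Instance}\label{app:embed}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Split $[J]$ into consecutive blocks $I_1,I_2,I_3$ of sizes $J_1,J_2,J_3$. Put
\[
\rho:=K^{-k},\qquad\tau:=\rho^2K^{-2J_1-1},\qquad B:=9K.
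\]
The condition on $k$ gives $\rho^k\le\tau$. Define the normalized utility loss
\[
G(y):=\frac{U(0)-U(-y)}{G_0},\qquad G_0:=U(0)-U(-\tfrac14),\qquad y\in[0,\tfrac12].
\]
Then $G(0)=0$, $G(\frac14)=1$, $G'>0$, and $G''>0$. Let $\gamma:=G'(\frac14)$, and let $P$ be the Taylor polynomial of $G$ of degree $k$ at $\frac14$. For $y\in[\frac14,\frac14+\rho]$ and $|\zeta|\le1$,
\begin{equation}\label{eq:taylor}
G(y+\tau\zeta)=P(y)+\gamma\tau\zeta+O(\tau\rho).
\end{equation}
Reading digits as integers, define
\[
Y(s):=\tfrac14+\rho\sum_{i\in I_1}B^{-i}s_i\in[\tfrac14,\tfrac14+\rho].
\]

\medskip\noindent\emph{Step 1: Local distributions.}
The \emph{forms} are the digits $s_i$ and the partial sums $c_{a,i}(s):=\sum_{l\le i}a^{l-1}s_l\in\Z_K$, for $a\in[L]$ and $i\in[J]$. A \emph{view} consists of all digits in $I_3$ and at most $k$ further forms. There are $O(1)$ views. As $s$ varies, each view takes at most $K^{J_3+k}$ joint values.

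Let $\mathcal L$ be the polyhedral cone of families $\mu$ that assign to each view a nonnegative measure on its attainable joint values, subject to one requirement. Whenever one view is contained in another, its measure must be the corresponding marginal. All these measures then have the same total mass $|\mu|$.

For a function or event determined by at most $k$ specified forms, let $\mu(\cdot)$ denote its integral or measure under any view containing them. This defines $\mu(g)$ for every test function. By linearity over monomials, it also defines $\mu$ on real polynomials of degree at most $k$ in the digits.

The monomials in $(Y-\frac14)^l$ have nonnegative coefficients, and $\sum_iB^{-i}K\le1$. Thus $0\le\mu((Y-\frac14)^l)\le\rho^l|\mu|$ for $l\le k$, and
\begin{equation}\label{eq:muP}
\mu(P(Y))=(1+O(\rho))|\mu|.
\end{equation}
Call $\mu$ \emph{pure} if $|\mu|=1$ and the digits in $I_3$ take a single value. Conditioning on these digits writes every $\mu\in\mathcal L$ as a nonnegative combination of pure elements, with total weight $|\mu|$.

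\medskip\noindent\emph{Step 2: Support and samples.}
A point of $\X$ is specified by $\mu\in\mathcal L$ with $|\mu|\le1$ and by vectors $z_i\in\Delta_K$, $i\in I_2$, such that $z_{i,q}\ge\mu(s_i=q)$ for all $q\in\Z_K$. Its coordinates are the returns of the following assets, where a loss is a negative return.
\begin{itemize}
\item The test asset $g$ has loss $\mu(Y)+\tau\mu(g)$.
\item Each coordinate of $\mu$ has an asset whose loss is half of that coordinate.
\item There are $D$ balancing assets with a common loss. It is chosen so that the losses of these three groups sum to $\frac D2\mu(P(Y))$.
\item Each pair $(i,q)\in I_2\times\Z_K$ has an asset with return $z_{i,q}/2$.
\end{itemize}
The losses in the second group sum to $O(|\mu|)$. By~\eqref{eq:muP}, every test or balancing asset therefore has loss $(\frac14+o(1))|\mu|$. So all losses in the first three groups lie in $[0,\frac12]$, and $\X\subseteq[-\frac12,\frac12]^n$. The returns depend linearly on $(\mu,z)$, and $(\mu,z)$ can be read from the second and fourth groups. Writing equations as pairs of inequalities gives $n+r=O(K^{J_3+k})$, which is at most $K^{J_3+k+1}$ for large $K$.

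For an \emph{address} $\sigma\in\Z_K^{I_2}$, let $\widehat x^\sigma\in\X$ be the point with $\mu=0$ and $z_{i,\sigma_i}=1$ for all $i\in I_2$. Distribute the $N$ samples as evenly as possible over these $K^{J_2}$ points. Each point has empirical mass at least $K^{-J_2}/2\ge\varepsilon/2$. If $x$ corresponds to $(\mu,z)$, then
\[
\|x-\widehat x^\sigma\|_1=\frac D2\mu(P(Y))+\sum_{i\in I_2}\sum_{q\ne\sigma_i}z_{i,q}.
\]
Since $\rho\le2/D$ for large $K$, this implies
\begin{equation}\label{eq:cost}
\|x-\widehat x^\sigma\|_1\ge\frac D2\chi_\sigma(\mu),\qquad\chi_\sigma(\mu):=\mu(P(Y))+\rho\sum_{i\in I_2}\mu(s_i\ne\sigma_i).
\end{equation}
The function $\chi_\sigma$ is linear, and it equals $1+O(\rho)$ on pure elements.

\medskip\noindent\emph{Step 3: Curvature penalizes uncertain digits.}
Let $\mu$ be pure. For $i\in I_1$, let $s_i^0$ be an integer nearest to $\mu(s_i)$. We claim that, for a constant $c>0$,
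\begin{equation}\label{eq:gap}
\mu(P(Y))-P(\mu(Y))\ge cK\tau\sum_{i\in I_1}\mu(s_i\ne s_i^0).
\end{equation}
Put
\[
e_i:=s_i-s_i^0,\qquad V_i:=\mu(e_i^2),\qquad R:=\rho\sum_{i\in I_1}B^{-i}e_i,\qquad W:=\rho^2\sum_{i\in I_1}B^{-2i}V_i.
\]
As $e_i$ is an integer, $\mu(s_i\ne s_i^0)\le\mu(|e_i|)\le V_i$. As $|\mu(e_i)|\le\frac12$, the variance of $e_i$ is at least $V_i/2$. For $i<i'$, the covariance of $e_i$ and $e_{i'}$ has absolute value at most $K\mu(|e_i|)\le KV_i$. Therefore
\[
\mu(R^2)-\mu(R)^2\ge\Big(\frac12-\frac{2K}{B-1}\Big)W\ge\frac W4.
\]

Next let $3\le l\le k$. Consider a product of $l$ factors $B^{-i'}e_{i'}$, and let $i$ be its smallest index. Every factor has absolute value at most one. If $i$ occurs twice, the product is at most $B^{-2i}e_i^2$ in absolute value. If $i$ occurs once, another factor is at most $KB^{-i-1}\le B^{-i}$ in absolute value. The same bound then follows from $|e_i|\le e_i^2$. Hence $\mu(R^l)=O(\rho W)$. Moreover, $|\mu(R)|\le\rho$ and $\mu(R)^2\le JW$, so $\mu(R)^l=O(\rho W)$ as well.

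Expand $P$ around the constant $Y-R\in[\frac14,\frac14+\rho]$. The terms of degree zero and one cancel, and
\[
\mu(P(Y))-P(\mu(Y))\ge\big(\tfrac18G''(\tfrac14)-O(\rho)\big)W.
\]
Finally, $W\ge9^{-2J_1}K\tau\sum_iV_i$. This proves~\eqref{eq:gap}.

\medskip\noindent\emph{Step 4: Utility loss per unit of transport.}
Fix a portfolio $w$ supported on the test assets, and put $g^*:=\max_sg_w(s)\in[-1,1]$. Fix an address $\sigma$ and a pure $\mu$. Complete $s^0$ to a message by using $\sigma$ on $I_2$ and the single value taken by $\mu$ on $I_3$. Let $\pi:=\sum_{i=1}^J\mu(s_i\ne s_i^0)$.

The form $c_{a,i}$ is determined by $c_{a,i-1}$ and $s_i$, with $c_{a,0}:=0$. These forms lie in a common view. A union bound and induction on $i$ give $\mu(c_a\ne c_a(s^0))\le\pi$. Each test function depends on at most two symbols, so
\[
\mu(g_w)\le g_w(s^0)+2\pi\le g^*+2\pi.
\]
For large $K$, both $cK\tau$ and $\rho$ exceed $2\gamma\tau$. Thus~\eqref{eq:gap} gives $\chi_\sigma(\mu)\ge P(\mu(Y))+2\gamma\tau\pi$. Combining these bounds with~\eqref{eq:taylor} yields
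\[
G\big(\mu(Y)+\tau\mu(g_w)\big)\le\chi_\sigma(\mu)+\gamma\tau g^*+O(\tau\rho).
\]
Since $\chi_\sigma(\mu)=1+O(\rho)$, there is a constant $C$ such that
\begin{equation}\label{eq:ratio}
G\big(\mu(Y)+\tau\mu(g_w)\big)\le(1+\gamma\tau g^*+C\tau\rho)\,\chi_\sigma(\mu).
\end{equation}
The function $G$ is convex with $G(0)=0$, and $\chi_\sigma$ is linear. Hence~\eqref{eq:ratio} extends to all $\mu\in\mathcal L$ with $|\mu|\le1$. Its left side equals $(U(0)-U(\langle w,x\rangle))/G_0$. Applying~\eqref{eq:cost} and integrating over any transport plan of cost at most $\varepsilon$, we obtain
\[
U(0)-\Phi(w)\le\frac{2\varepsilon G_0}D\,(1+\gamma\tau g^*+C\tau\rho).
\]

\medskip\noindent\emph{Step 5: A matching distribution.}
Let $s$ maximize $g_w$, and let $\sigma$ be its restriction to $I_2$. Let $x\in\X$ be the point at which all views and all $z_i$ are concentrated on the values given by $s$. Its distance from $\widehat x^\sigma$ is $t:=\frac D2P(Y(s))\ge2$. We can therefore move mass $\varepsilon/t\le\varepsilon/2$ from $\widehat x^\sigma$ to $x$, at cost $\varepsilon$. By~\eqref{eq:taylor},
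\[
U(0)-\Phi(w)\ge\frac{2\varepsilon G_0}D\cdot\frac{G(Y(s)+\tau g^*)}{P(Y(s))}=\frac{2\varepsilon G_0}D\big(1+\gamma\tau g^*+O(\tau\rho)\big).
\]
The proposition follows with $\Phi_0:=U(0)-2\varepsilon G_0/D$ and $\Gamma:=2\varepsilon G_0\gamma\tau/D$.
\end{proof}

\section{The Factorization Bound}\label{app:factor}

We use Hoeffding's inequality and three other known results.
\begin{itemize}
\item[$(a)$] For odd $L\ge3$, the function $f$ on $\{\pm1\}^L$ is not a sum of squares of polynomials of degree at most $(L-1)/2$. This is due to Grigoriev~\cite{grig}; see~\cite[Theorem~1.12]{lrs}.
\item[$(b)$] Any family of more than $L!\,p^L$ sets of size $L$ contains $p$ sets whose pairwise intersections all equal one set, called the core~\cite{er}.
\item[$(c)$] Every finite-dimensional normed space has a basis of unit vectors in which each vector of norm at most one has coordinates in $[-1,1]$ (Auerbach's lemma).
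\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:factor}]
Expectations below are over uniformly random signs. The sums of squares of polynomials of degree at most $J$ form a closed convex cone of functions on $\{\pm1\}^L$. By~$(a)$ and separation, there is $\psi:\{\pm1\}^L\to[-1,1]$ such that
\begin{equation}\label{eq:psi}
\beta_0:=-\E[\psi f]>0,\qquad\E[\psi\phi^2]\ge0\quad\text{whenever }\deg\phi\le J.
\end{equation}
Set $\omega_0:=\min\{1,\beta_0/4\}$ and $\xi:=\beta_0/(4L^2)\le\frac14$. Suppose that $f(T_s)+\omega=\sum_iE_i(s,T)$. Every term is nonnegative, so its entries are at most $L^2$.

Call a message $s$ \emph{bad} for a term $E$ if
\[
\E[E(s,T)]\ge K^{-J-1}\qquad\text{and}\qquad\E[\psi(T_s)E(s,T)]<-\xi\,\E[E(s,T)].
\]
We claim that a term of size $d$ has at most $d\log^{5L}K$ bad messages.

The claim implies the proposition. If the total size were less than $K^J/\log^{5L}K$, some message $s$ would be bad for no term. There would also be fewer than $K^J$ terms. Summing over them would give
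\[
-\tfrac34\beta_0\ge\E\big[\psi(T_s)(f(T_s)+\omega)\big]\ge-\xi L^2-K^J\cdot K^{-J-1}=-\tfrac14\beta_0-\tfrac1K,
\]
which is false for large $K$.

To prove the claim, let $\mathcal S$ be the set of bad messages of $E$, and suppose that $b:=|\mathcal S|>d\log^{5L}K$. Divide each row $s\in\mathcal S$ by its mean. This preserves the type of the term, and for large $K$ it gives
\begin{equation}\label{eq:normalized}
\E[E(s,T)]=1,\qquad0\le E(s,T)\le K^{J+2},\qquad\E[\psi(T_s)E(s,T)]<-\xi\qquad(s\in\mathcal S).
\end{equation}
Distinct polynomials of degree less than $J$ agree at fewer than $J$ points. Hence any $J$ cells are occupied by at most one message.

\medskip\noindent\emph{Case 1: A semidefinite term.}
Let $E(s,T)=\tr(A_sB_T)$. Compress all factors to the range of $\sum_{s\in\mathcal S}A_s$. After a congruence of the $A_s$ and the inverse congruence of the $B_T$, we may assume that $\frac1b\sum_{s\in\mathcal S}A_s=I$, with order at most $d$. Then~\eqref{eq:normalized} gives
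\[
\E[\tr B_T]=1,\qquad\tr B_T\le K^{J+2}.
\]
By Markov's inequality, $\mathcal S':=\{s\in\mathcal S:\tr A_s\le2d\}$ has at least $b/2$ elements. Define
\[
F(T):=\frac1b\sum_{s\in\mathcal S'}\psi(T_s)A_s.
\]
Then $-I\preceq F(T)\preceq I$, and
\begin{equation}\label{eq:negative}
\E[\tr(F(T)B_T)]<-\xi/2.
\end{equation}
We contradict~\eqref{eq:negative} by showing that $F(T)$ rarely has an eigenvalue below $-\xi/4$.

Put $m:=\lceil\log^2K\rceil$ and $C(T):=(I-F(T))^m$. The entries of $C$ are multilinear polynomials of degree at most $mL$ in the signs of $T$. For matrix-valued functions, write $\|C\|^2:=\E\|C(T)\|_F^2$. Distinct monomials are orthogonal for this norm.

For each $s$, split $C=C_s'+C_s''$, where $C_s'$ collects the monomials containing at most $J$ of the cells occupied by $s$. A monomial of degree at most $mL$ contains at most $(mL)^J$ sets of $J$ cells. It thus appears in $C_s''$ for at most $(mL)^J$ messages. Since $A_s\preceq2dI$ on $\mathcal S'$,
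\begin{equation}\label{eq:high}
\frac1b\sum_{s\in\mathcal S'}\|A_s^{1/2}C_s''\|^2\le\frac{2d(mL)^J}b\|C\|^2,\qquad
\frac1b\sum_{s\in\mathcal S'}\|A_s^{1/2}C\|^2\le\|C\|^2.
\end{equation}
When the signs outside the cells of $s$ are fixed, the entries of $A_s^{1/2}C_s'$ have degree at most $J$ in $T_s$. So~\eqref{eq:psi} gives $\E[\psi(T_s)\|A_s^{1/2}C_s'\|_F^2]\ge0$. Also,
\[
\|A_s^{1/2}C\|_F^2-\|A_s^{1/2}C_s'\|_F^2=\big\langle A_s^{1/2}C_s'',\,A_s^{1/2}(C+C_s')\big\rangle,
\]
and $\|A_s^{1/2}C_s'\|\le\|A_s^{1/2}C\|$ by orthogonality. It follows that
\[
\E\big[\psi(T_s)\|A_s^{1/2}C\|_F^2\big]\ge-2\,\|A_s^{1/2}C_s''\|\,\|A_s^{1/2}C\|.
\]
Sum over $\mathcal S'$, divide by $b$, and apply the Cauchy--Schwarz inequality with~\eqref{eq:high}. For large $K$,
\[
\E[\tr(FC^2)]\ge-2\sqrt{\frac{2d(mL)^J}b}\ \E[\tr C^2]\ge-\frac\xi8\,\E[\tr C^2].
\]
In terms of the eigenvalues $\lambda_i$ of $F(T)$, this reads
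\[
\E\sum_i(\lambda_i+\xi/8)(1-\lambda_i)^{2m}\ge0.
\]
The positive summands total at most $2d(1+\xi/8)^{2m}$. An eigenvalue below $-\xi/4$ contributes at most $-\frac\xi8(1+\xi/4)^{2m}$. Since $d\le b\le K^J$,
\[
\Pr\big[\lambda_{\min}(F(T))<-\xi/4\big]\le\frac{16d}\xi\Big(\frac{1+\xi/8}{1+\xi/4}\Big)^{2m}\le e^{-\Omega(\log^2K)}.
\]
Consequently, $\E[\tr(F(T)B_T)]\ge-\xi/4-K^{J+2}e^{-\Omega(\log^2K)}$. This contradicts~\eqref{eq:negative} for large $K$.

\medskip\noindent\emph{Case 2: A low-rank term.}
Put $p:=\lceil\log^4K\rceil$. For large $K$, we have $b>L!\,p^L$. By~$(b)$, there are bad messages $s^1,\dots,s^p$ whose sets of cells meet pairwise in a common core. The core has fewer than $J$ cells.

Let $\psi_l$ be the conditional expectation of $\psi(T_{s^l})$ given the signs on the core. The indicator of an assignment to the core has degree less than $J$ and equals its own square. Hence~\eqref{eq:psi} gives $\psi_l\ge0$. Given the core, the variables $Z_l:=\psi(T_{s^l})-\psi_l$ are independent, have mean zero, and are bounded by two in absolute value. For any fixed signs $\sigma_l$, Hoeffding's inequality yields
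\begin{equation}\label{eq:hoeffding}
\Pr\Big[\Big|\sum_{l=1}^p\sigma_lZ_l\Big|>\log^3K\Big]\le2\exp\Big(-\frac{\log^6K}{8p}\Big)\le e^{-\Omega(\log^2K)}.
\end{equation}

Equip the row space of $E$ with the norm $\max\{\E|\phi|,\,K^{-J-2}\max_T|\phi(T)|\}$. For a unit vector $\phi$, take $\sigma_l$ to be the sign of $\E[\phi Z_l]$. Splitting the expectation according to the event in~\eqref{eq:hoeffding} gives
\[
\sum_{l=1}^p\big|\E[\phi Z_l]\big|\le\log^3K+2pK^{J+2}e^{-\Omega(\log^2K)}=o(p).
\]
Apply this to the basis vectors $\phi_i$ from~$(c)$, of which there are at most $d_0+1$. Some index $l$ then satisfies $\sum_i|\E[\phi_iZ_l]|=o(1)$. By~\eqref{eq:normalized}, the row $E(s^l,\cdot)$ has norm one, so its coordinates lie in $[-1,1]$. Therefore
\[
\E\big[\psi(T_{s^l})E(s^l,T)\big]=\E\big[\psi_lE(s^l,T)\big]+\E\big[Z_lE(s^l,T)\big]\ge-o(1).
\]
This contradicts~\eqref{eq:normalized} and proves the claim.
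\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{bsw} R.~Belbasi, A.~Selvi, and W.~Wiesemann. It's all in the mix: Wasserstein classification and regression with mixed features. arXiv:2312.12230.

\bibitem{btn} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research}, 26(2), 2001.

\bibitem{csx} Z.~Chen, M.~Sim, and P.~Xiong. Robust stochastic optimization made easy with RSOME. \emph{Management Science}, 66(8), 2020.

\bibitem{er} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{Journal of the London Mathematical Society}, 35, 1960.

\bibitem{fp} H.~Fawzi and P.~A. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571, 2013.

\bibitem{gk} R.~Gao and A.~Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. \emph{Mathematics of Operations Research}, 48(2), 2023.

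\bibitem{gpt} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research}, 38(2), 2013.

\bibitem{grig} D.~Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Computational Complexity}, 10(2), 2001.

\bibitem{hsieh} C.-H. Hsieh. On solving robust log-optimal portfolio: A supporting hyperplane approximation approach. \emph{European Journal of Operational Research}, 313(3), 2024.

\bibitem{hg} C.-H. Hsieh and R.~Gan. Certified high-dimensional Wasserstein robust portfolio optimization. arXiv:2608.07032, 2026.

\bibitem{kl} P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem{ksz} M.~Kwan, L.~Sauermann, and Y.~Zhao. Extension complexity of low-dimensional polytopes. \emph{Transactions of the American Mathematical Society}, 375, 2022.

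\bibitem{lrs} J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{Proceedings of STOC}, 2015. arXiv:1411.6317.

\bibitem{matsui} T.~Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{Journal of Global Optimization}, 9, 1996.

\bibitem{mek} P.~Mohajerin Esfahani and D.~Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. \emph{Mathematical Programming}, 171, 2018.

\bibitem{nw} N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{Journal of Computer and System Sciences}, 49(2), 1994.

\bibitem{pv} P.~M. Pardalos and S.~A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. \emph{Journal of Global Optimization}, 1, 1991.

\bibitem{rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

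\bibitem{sa} H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics}, 3(3), 1990.

\bibitem{yan} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 43(3), 1991.

\end{thebibliography}

\end{document}
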